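\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}

\title{The Price of Nested Groups in Coincidence-Maximizing Customer Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customer groups used at several levels of a distribution system must be nested, but groups fitted separately to maximize the weighted coincidence factor need not be. We determine how much coincidence nesting can cost. With $m$ meter readings per day and large numbers of groups, the worst-case factor between the optimum at each level and the best single hierarchy is exactly $1+W((m-1)/e)$, where $W$ is the Lambert function. It equals 2.64 for hourly data and 3.60 for 15-minute data, however many customers, days, and levels there are. We also find the exact factor for each number of levels; for two, it is $2\sqrt m/(\sqrt m+1)$. These constants are the competitive ratios of online one-way trading, although the clustering problem is offline. A polynomial-time procedure attains them relative to any separately fitted partitions, and binary load profiles show that even randomized hierarchies cannot improve on them. When every level from 1 to $K$ is counted and both $K$ and $m$ grow, the factor is asymptotic to $s(1-m^{-1/s})$, where $s=\ln K/\ln\ln K$. In this regime, requiring balanced groups has no additional first-order cost.
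\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{C}{ustomers} share transformers, and transformers share feeders. A grouping intended for more than one of these levels should therefore be nested, with each fine group contained in a coarse one. G\'alvez, Martos Venturini, and Mondrzak \cite{galvez} recently proposed grouping customers by maximizing a peak-demand-weighted coincidence factor (CF), with feeder and transformer service areas among the intended uses. They observe that splitting a group never lowers this objective, and remark in a footnote that partitions fitted for different numbers of groups may fail to be nested. Two of their benchmarks, in contrast, cut a single hierarchy at every level. This raises a question about the objective itself: how much weighted CF must be given up when one hierarchy has to serve all levels?

The corresponding question has been studied for metric clustering costs. Dasgupta and Long \cite{dasgupta} obtained constant-factor hierarchies for $k$-center, and Plaxton \cite{plaxton} and Lin et al.\ \cite{lin} did so for $k$-median. Arutyunova and R\"oglin \cite{arutyunova} showed that the \emph{price of hierarchy} is exactly 4 for $k$-center and $3+2\sqrt2$ for $k$-diameter, while Nikoleit et al.\ \cite{nikoleit} recently gave a lower-bound construction for $k$-median. Related questions arise in successive refinement of information \cite{equitz} and incremental maximization \cite{bernstein}. The metric guarantees use the triangle inequality to merge fine groups without splitting them. Weighted CF offers no such tool, since the best coarse groups may cut across every fine group. To our knowledge, the only guarantee previously available for it is the elementary factor $\min\{K,m\}$, for up to $K$ groups and $m$ intraday intervals.

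We show that the answer is governed by a trading problem. A hierarchy can arrange a share of the customers according to a good coarse partition, but those customers may then be unusable for finer partitions, which offer more coincidence. It must thus spend its population gradually, like a trader selling an asset as the price rises. El-Yaniv et al.\ \cite{elyaniv} solved this \emph{one-way trading} problem, and we take the spending schedule and the equations for the constants from their work. Our task is to prove that the analogy is exact. In one direction, the schedule must be realized with indivisible customers and a limited number of groups. In the other, we need load profiles on which full knowledge of the data gives no advantage over the trader.

Our contributions are as follows:
\begin{enumerate}
\item We give a polynomial-time procedure that turns any $r$ partitions into a hierarchy. At a level with $k$ groups, it retains at least a fraction $(1-O(r^2/k))/c_r(m)$ of the weighted CF, for an explicit constant $c_r(m)\le1+W((m-1)/e)$.
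\item We prove that $c_r(m)$ is optimal for all $r,m\geq2$, even for randomized hierarchies compared with equal-size partitions. For an unrestricted number of levels, the optimal constant is $1+W((m-1)/e)$.
\item We find the price of nesting all levels $1,\ldots,K$, including its leading constant, as $K$ and $m$ grow at arbitrary relative rates. Balanced hierarchies attain it.
\end{enumerate}

Section~\ref{sec:model} defines the price of nesting. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds for fixed $m$, Section~\ref{sec:joint} treats complete hierarchies and group sizes, and Section~\ref{sec:conclusion} discusses implications and remaining questions.

\section{Nested Coincidence-Oriented Clustering}
\label{sec:model}

\subsection{Objective and Basic Properties}

Let $\cN=\{1,\ldots,N\}$ be the customers, and let $\ell_{i,d}(t)\geq0$ be the load of customer $i$ on day $d\in\mathcal D$ in interval $t\in\mathcal T=\{1,\ldots,m\}$, where $m\geq2$. Put $B_d=\sum_i\max_t\ell_{i,d}(t)$ and discard days with $B_d=0$. The weighted CF of \cite{galvez} is $F(\cP)=\sum_{G\in\cP}f(G)$, where
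\begin{equation}
f(S)=\frac1{|\mathcal D|}\sum_{d\in\mathcal D}\frac1{B_d}
\max_{t\in\mathcal T}\sum_{i\in S}\ell_{i,d}(t).
\label{eq:f}
\end{equation}
Only ratios of values matter below, so we may rescale $f$ by a positive constant. A \emph{$k$-partition} is a partition of $\cN$ into at most $k$ groups, and $F_k^*$ is the largest value of a $k$-partition. For a function $v$ on customers, we write $v(S)=\sum_{i\in S}v(i)$.

We use three properties of the objective. First, $f$ is monotone and subadditive, so refinement never decreases $F$. Second, fix a peak time for each day and each group of $\cP$. Let $w_{\cP}(i)$ be the load of $i$ at its group's peak time, divided by $B_d$ and averaged over days. This is the fixed-peak score of \cite{galvez}, and it satisfies
\begin{equation}
w_{\cP}(\cN)=F(\cP),\qquad
f(S)\geq w_{\cP}(S)\ \text{ if } S\subseteq G\in\cP.
\label{eq:scores}
\end{equation}
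Third, every $k$-partition satisfies
\begin{equation}
f(\cN)\leq F(\cP)\leq\min\{k,m\}\,f(\cN).
\label{eq:range}
\end{equation}
The factor $k$ follows from monotonicity. For the factor $m$, a day's group peaks sum to at most its total load, which is at most $m$ times the population peak.

\subsection{The Price of Nesting}

A \emph{hierarchy} on a set of levels $\mathcal K\subseteq\{1,\ldots,N\}$ consists of $k$-partitions $\cH_k$, $k\in\mathcal K$, such that $\cH_{k'}$ refines $\cH_k$ whenever $k'>k$.\footnote{Allowing fewer than $k$ groups is harmless. Every chain of partitions extends to a maximal chain, whose member with exactly $k$ groups refines $\cH_k$. The same extension supplies any missing levels.} Its \emph{ratio} is $\max_{k\in\mathcal K}F_k^*/F(\cH_k)$.

For fixed $m$ and $r$, the \emph{asymptotic price of nesting} is the infimum of the numbers $c$ with the following property. For some $k_0$, every instance with $m$ intervals has a hierarchy of ratio at most $c$ on every set of at most $r$ levels, all at least $k_0$. We allow $r=\infty$.

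To state its value, define $\varphi(x,y)=x(1-y^{-1/x})$ for $x>0$ and $y\geq1$. This function is nondecreasing in both arguments and tends to $\ln y$ as $x\to\infty$, while $\varphi(x,y)/x$ is nonincreasing in $x$. By the arithmetic--geometric mean inequality, any numbers $0<y_0\leq\cdots\leq y_n$ satisfy
\begin{equation}
\sum_{j=1}^n\Big(1-\frac{y_{j-1}}{y_j}\Big)\leq\varphi(n,y_n/y_0).
\label{eq:amgm}
\end{equation}
For $r\geq2$, let $c_r(m)$ be the unique solution in $(1,m)$ of
\begin{equation}
c=\varphi\Big(r,\frac{m-1}{c-1}\Big)
=r\bigg[1-\Big(\frac{c-1}{m-1}\Big)^{1/r}\bigg].
\label{eq:cr}
\end{equation}
As $r$ grows, $c_r(m)$ increases to the solution $c_\infty(m)$ of $c=\ln((m-1)/(c-1))$. In closed form,
\begin{equation*}
c_2(m)=\frac{2\sqrt m}{\sqrt m+1},\qquad
c_\infty(m)=1+W\Big(\frac{m-1}{e}\Big),
\end{equation*}
where $W(x)e^{W(x)}=x$. These are the one-way trading ratios for prices between 1 and $m$ \cite{elyaniv}. Propositions~\ref{prop:upper}, \ref{prop:many}, and~\ref{prop:lower} together prove our main result: \emph{the asymptotic price of nesting equals $c_r(m)$ for all $m\geq2$ and $2\leq r\leq\infty$.} Table~\ref{tab:price} lists some values.

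\begin{table}[!t]
\centering
\caption{Asymptotic price of nesting}
\label{tab:price}
\begin{tabular}{lccc}
\toprule
Intervals per day & Two levels & Three levels & Any number\\
\midrule
2 & 1.17 & 1.21 & 1.28\\
24 (60 min) & 1.66 & 1.96 & 2.64\\
48 (30 min) & 1.75 & 2.13 & 3.11\\
96 (15 min) & 1.81 & 2.29 & 3.60\\
\bottomrule
\end{tabular}
\par\smallskip
{\scriptsize\textit{Notes:} Entries are $c_2(m)$, $c_3(m)$, and $c_\infty(m)$, rounded. The last three rows correspond to the sampling grids used in \cite{galvez}.}
\end{table}

\subsection{A Guarantee for Arbitrarily Small Levels}

A simpler bound holds without any condition on the levels. Since $c_r(m)\to r$ as $m\to\infty$, it is the best bound that depends on $r$ alone.

\begin{proposition}
\label{prop:r}
Given levels $K_1<\cdots<K_r$ and $K_j$-partitions $\cQ_j$, there is a hierarchy with $F(\cH_{K_j})\geq F(\cQ_j)/r$ for every $j$.
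\end{proposition}

\begin{IEEEproof}
For each $j$, spread the score $w_{\cQ_j}(i)$ uniformly over $[i-1,i]$. The moving-knife procedure \cite{dubins} divides $[0,N]$ into $r$ intervals, one for each $j$, such that interval $j$ carries at least $1/r$ of the $j$th measure. Let $U_j$ contain the customers that overlap interval $j$ in positive length. Taken from left to right, each of these sets shares at most one customer with the union of its predecessors.

Fix a rooted tree with $K_j$ nodes at depth $j$ and all leaves at depth $r$. We place customers at leaves, processing the sets from left to right. For $U_j$, map the groups of $\cQ_j$ injectively to the nodes at depth $j$. If one customer of $U_j$ has already been placed, choose the map so that its group goes to the ancestor of its leaf. Place every other customer of $U_j$ below the node of its group.

Let $\cH_{K_j}$ group customers by their ancestors at depth $j$. The sets $G\cap U_j$, $G\in\cQ_j$, lie in distinct groups. Monotonicity and \eqref{eq:scores} then give $F(\cH_{K_j})\geq w_{\cQ_j}(U_j)\geq F(\cQ_j)/r$.
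\end{IEEEproof}

\section{Two-Stage Nesting Procedure}
\label{sec:upper}

The procedure accepts arbitrary partitions, such as optimal ones or those fitted by the method of \cite{galvez}. Its first stage extracts disjoint sets of customers, called \emph{cores}, from their groups. Its second stage separates the cores from the population one at a time.

Throughout this section, we scale so that $f(\cN)=1$. Let $w_0$ be the score of the one-group partition, and define the \emph{surplus} of a set by $\sigma(S)=f(S)-w_0(S)$. By \eqref{eq:scores}, surplus is nonnegative.

\subsection{Stage 1: Selecting Cores}

We wish to devote a share $p_j$ of the population to the $j$th partition while using few of its groups. Selecting groups from the last partition to the first will make the group counts fit.

\begin{proposition}
\label{prop:cores}
For $j=1,\ldots,n$, let $\cQ_j$ be a $K_j$-partition of value $g_j$. Let $p_0,\ldots,p_n\geq0$ sum to one, with $p_1>0$, and put $T_j=p_0+\cdots+p_j$. One can compute in polynomial time disjoint cores that leave at least $p_0N-n-1$ customers uncovered and have the following property. For each $j\geq1$, some collection of at most
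\begin{equation}
M_j=\sum_{a=1}^j\frac{p_aK_a}{T_a}+j(n+2)+n+1
\label{eq:count}
\end{equation}
cores has total surplus at least $\sum_{a=1}^jp_a(g_a-1)$.
\end{proposition}

\begin{IEEEproof}
Put $v_0\equiv1$ and $v_j=w_{\cQ_j}-w_0$ for $j\geq1$. For $j\ge1$, we have $v_j(\cN)=g_j-1$, and $\sigma(S)\geq v_j(S)$ whenever $S$ lies in a group of $\cQ_j$.

\emph{Fractional selection.} We assign a fraction $x_{i,j}$ of each customer to index $j$, for $j=n,\ldots,1$. Before step $j$, the unassigned fractions $u_i\geq0$ will satisfy
\begin{equation}
\sum_iu_iv_a(i)=T_jv_a(\cN),\qquad a=0,\ldots,n.
\label{eq:residual}
\end{equation}
This holds initially with $u_i=1$. At step $j$, consider the vectors $y\in[0,1]^{\cQ_j}$ with $\sum_Gy_G=|\cQ_j|p_j/T_j$ and
\begin{equation*}
\sum_{G\in\cQ_j}y_G\sum_{i\in G}u_iv_a(i)=p_jv_a(\cN),\qquad a=0,\ldots,n.
\end{equation*}
The constant vector $p_j/T_j$ is feasible. Choose a vertex of this polytope. There are $n+2$ equations, so it has at most $n+2$ fractional coordinates, and hence at most $p_jK_j/T_j+n+2$ nonzero ones. Setting $x_{i,j}=y_Gu_i$ for $i\in G$ establishes \eqref{eq:residual} for $j-1$. At the end, let $x_{i,0}$ be the unassigned fraction.

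\emph{Rounding.} The matrix $x$ is a nonnegative solution of
\begin{equation*}
\sum_{j=0}^nx_{i,j}=1\ \ \forall i,\qquad
\sum_ix_{i,j}v_j(i)=p_jv_j(\cN)\ \ \forall j.
\end{equation*}
Replace it by a basic solution whose support is contained in that of $x$. As in \cite{lenstra}, there are now at most $N+n+1$ positive entries, so the set $Z$ of fractionally assigned customers has size at most $n+1$.

The cores are the singletons of $Z$ and the nonempty sets $\{i\in G:x_{i,a}=1\}$, for $a\geq1$ and $G\in\cQ_a$. The equation for $v_0$ shows that at least $p_0N-|Z|$ customers are uncovered. For a given $j$, take the singletons of $Z$ and the cores with index $a\leq j$. There are at most $M_j$ of them. Each $i\in Z$ satisfies
\begin{equation*}
\sigma(\{i\})\geq\max\{0,v_1(i),\ldots,v_n(i)\}\geq\sum_{a=1}^jx_{i,a}v_a(i).
\end{equation*}
Their total surplus is therefore at least $\sum_{a=1}^j\sum_ix_{i,a}v_a(i)=\sum_{a=1}^jp_a(g_a-1)$.
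\end{IEEEproof}

\subsection{Stage 2: Building the Hierarchy}

We choose the shares by the threat-based rule of \cite{elyaniv}, which spends just enough at each price to meet the target ratio.

\begin{proposition}
\label{prop:upper}
Let $r\geq2$, and let a $k$-partition $\cP_k$ be given for each of at most $r$ levels. One can compute in polynomial time a hierarchy such that, at each of these levels,
\begin{equation}
F(\cH_k)\geq\Big(1-\frac{(r+1)(r+2)}{k}\Big)\frac{F(\cP_k)}{c_r(m)}.
\label{eq:upper}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Write $c=c_r(m)$.\footnote{For rational arithmetic, use a slightly larger rational $c$. The last inequality of the proof has inverse-polynomial slack, which absorbs the change.} Replacing each partition by the best one given at or below its level, we may assume that $F(\cP_k)$ is nondecreasing. Define the required surplus $\Delta(k)=F(\cP_k)/c-1$. By \eqref{eq:range}, levels with $\Delta(k)\leq0$ satisfy \eqref{eq:upper} in every hierarchy, so assume that some level has $\Delta(k)>0$.

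Call $k$ a \emph{source} if $\Delta(k)>0$ and $\Delta(k)/k>\Delta(k')/k'$ for every larger level $k'$. Let $K_1<\cdots<K_n$ be the sources, and write $g_j=F(\cP_{K_j})$ and $\Delta_j=\Delta(K_j)$.

\emph{The population suffices.} With $g_0=c$, set
\begin{equation*}
p_j=\frac{g_j-g_{j-1}}{c\,(g_j-1)},\qquad j=1,\ldots,n,
\end{equation*}
so that $\sum_{a=1}^jp_a(g_a-1)=\Delta_j$. Since $n\leq r$ and $g_n\leq m$, applying \eqref{eq:amgm} to $y_j=g_j-1$ gives
\begin{equation*}
\sum_{j=1}^np_j\leq\frac1c\,\varphi\Big(r,\frac{m-1}{c-1}\Big)=1.
\end{equation*}
Let $p_0$ be the remaining share, and apply Proposition~\ref{prop:cores} to the source partitions.

\emph{The groups suffice.} The quotient $\Delta_j/T_j$ is the average of the nondecreasing numbers $0,g_1-1,\ldots,g_j-1$ with weights $p_0,\ldots,p_j$. It is therefore nondecreasing in $j$. Together with the definition of a source, this yields
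\begin{equation*}
\frac{T_{j-1}}{T_j}\geq\frac{\Delta_{j-1}}{\Delta_j}\geq\frac{K_{j-1}}{K_j},\qquad j\geq2.
\end{equation*}
Hence $p_jK_j/T_j\leq K_j-K_{j-1}$ for $j\geq2$. Also $p_1K_1/T_1\leq K_1$, so \eqref{eq:count} gives $M_j\leq K_j+J$ with $J=r^2+3r+1$.

\emph{The hierarchy.} Order the cores $S_1,S_2,\ldots$ by decreasing surplus, appending empty sets if necessary. Let $\cH_k$ consist of $S_1,\ldots,S_{k-1}$ and one group containing everyone else. These partitions are nested. Bounding the last group by its $w_0$-score gives
\begin{equation*}
F(\cH_k)\geq1+\sum_{a<k}\sigma(S_a).
\end{equation*}
Suppose $\Delta(k)>0$. The largest level $k'\geq k$ that maximizes $\Delta(k')/k'$ is a source $K_j$, and $\Delta_j/K_j\geq\Delta(k)/k$. By the ordering of the cores,
\begin{equation*}
\sum_{a<k}\sigma(S_a)\geq\frac{k-1}{K_j+J}\,\Delta_j\geq\frac{k-1}{k+J}\,\Delta(k).
\end{equation*}
The result follows from $1+\Delta(k)=F(\cP_k)/c$ and $(k-1)/(k+J)>1-(J+1)/k$.
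\end{IEEEproof}

Although the error term depends on $r$, the objective has a bounded range, so only a bounded number of levels need attention.

\begin{proposition}
\label{prop:many}
For $0<\epsilon<1$, there is $k_0=O(\epsilon^{-3}\ln^2m)$ with the following property. From $k$-partitions $\cP_k$, $k_0\leq k\leq N$, one can compute in polynomial time a hierarchy with $F(\cH_k)\geq(1-\epsilon)F(\cP_k)/c_\infty(m)$ at all these levels.
\end{proposition}

\begin{IEEEproof}
Put $r=2+\lfloor\ln m/\ln(1+\epsilon/2)\rfloor$ and $k_0=\lceil2(r+1)(r+2)/\epsilon\rceil$, and make the values nondecreasing as before. Keep level $k_0$. Then repeatedly keep the first level whose value exceeds $1+\epsilon/2$ times that of the last kept level. By \eqref{eq:range}, at most $r$ levels are kept. Apply Proposition~\ref{prop:upper} to them and extend the hierarchy to all levels. Comparing each $k$ with the last kept level at or below it gives
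\begin{equation*}
F(\cH_k)\geq\frac{1-\epsilon/2}{1+\epsilon/2}\cdot\frac{F(\cP_k)}{c_r(m)}
\geq(1-\epsilon)\frac{F(\cP_k)}{c_\infty(m)}.
\end{equation*}
\end{IEEEproof}

\section{Matching Lower Bound}
\label{sec:lower}

\subsection{A Population With Conflicting Attributes}

Fix integers $r,\Lambda\geq2$ and a prime $q>r$. Take equally many customers of each type
\begin{equation*}
(y,y',z_1,\ldots,z_r)\in\mathbb F_q^2\times\{1,\ldots,\Lambda\}^r,
\end{equation*}
and let $\mu(S)=|S|/N$. For $a=1,\ldots,r$, define the attribute
\begin{equation*}
X_a=(y+ay',z_1,\ldots,z_a).
\end{equation*}
Grouping by $X_a$ gives a partition $\cQ_a$ into $K_a=q\Lambda^a$ groups of equal size. For $a<b$, the pair $(X_a,X_b)$ determines $y,y',z_1,\ldots,z_b$, so each of its values has measure at most $1/(qK_b)$.

Consider any hierarchy on the levels $K_1,\ldots,K_r$, and fix $\delta\in(0,1)$ and an integer $\nu\geq0$. Let $A_{a,l}$ contain the customers whose value of $X_a$ is shared by at least a fraction $\delta$ of their group in $\cH_{K_l}$. Define
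\begin{equation*}
A_a=\bigcup_{l\leq\min\{a+\nu,r\}}A_{a,l},\qquad\theta_a=\mu(A_a).
\end{equation*}
We regard $\theta_a$ as the share of the population spent on attribute $a$. For large $\Lambda$ and $q$, almost nothing can be spent early or spent twice.

\begin{proposition}
\label{prop:once}
Every hierarchy satisfies
\begin{equation*}
\mu(A_{a,l})\leq\frac{\Lambda^{l-a}}{\delta},\qquad
\sum_{a=1}^r\theta_a\leq1+\frac{r^4\Lambda^\nu}{\delta^2q}.
\end{equation*}
\end{proposition}

\begin{IEEEproof}
Within a group, at most $1/\delta$ values of $X_a$ have frequency at least $\delta$. Each value has measure $1/K_a$ in the whole population. Summing over at most $K_l$ groups proves the first bound.

For $a<b$, let $l=\min\{b+\nu,r\}$ and $G\in\cH_{K_l}$. By nesting, $G$ lies in a single group at each earlier level. Thus $X_a$ takes at most $r/\delta$ values on $G\cap A_a$, and $X_b$ takes at most $r/\delta$ values on $G\cap A_b$. It follows that
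\begin{equation*}
\mu(A_a\cap A_b)\leq\frac{K_l(r/\delta)^2}{qK_b}\leq\frac{r^2\Lambda^\nu}{\delta^2q}.
\end{equation*}
Now use $\sum_a\theta_a\leq1+\sum_{a<b}\mu(A_a\cap A_b)$.
\end{IEEEproof}

\subsection{Worst-Case Load Profiles}

With binary loads, $B_d$ is an integer, and repeating day $d$ exactly $B_d$ times cancels its normalization in \eqref{eq:f}. Further repetition produces arbitrary positive rational weights. Up to scale, we may therefore specify $f$ as any positive rational combination of unnormalized daily peaks.

\begin{proposition}
\label{prop:lower}
Let $r,m\geq2$ and $0<c'<c_r(m)$, and let $k_0$ be arbitrary. There are an instance with binary loads, levels $k_0\leq K_1<\cdots<K_r$, and equal-size $K_l$-partitions $\cQ_l$ such that every random hierarchy has $\E F(\cH_{K_l})<F(\cQ_l)/c'$ for some $l$.
\end{proposition}

\begin{IEEEproof}
Use the population above with $\nu=r$.

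\emph{Loads.} There is one day of type $j$ for each tuple $(h_j,\ldots,h_r)$, where $h_a$ maps the values of $X_a$ to $\mathcal T$. On that day, customer $i$ has load one at $t$ if $h_a(X_a(i))=t$ for every $a\geq j$, and load zero otherwise. For a uniformly random tuple, put
\begin{equation*}
Y_t(S)=m^{r-j+1}\mu\{i\in S:i\text{ has load one at }t\}.
\end{equation*}
Let $f_j(S)=\E\max_tY_t(S)$, and let $F_j$ be the sum of $f_j$ over the groups of a partition. Since $\E Y_t(S)=\mu(S)$,
\begin{equation}
\mu(S)\leq f_j(S)\leq m\,\mu(S).
\label{eq:fj}
\end{equation}
The upper bound is attained if some $X_a$ with $a\geq j$ is constant on $S$, because all the load of $S$ then falls in one interval.

Choose rationals $1=g_0<g_1<\cdots<g_r=m$ and set
\begin{equation*}
f=\sum_{j=1}^r\frac{g_j-g_{j-1}}{m-1}\,f_j.
\end{equation*}
We have $F_j(\cQ_l)=m$ for $j\leq l$ and $F_j(\cQ_l)\geq1$ otherwise. Hence $F(\cQ_l)\geq g_l$.

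\emph{Value of a hierarchy.} Fix a hierarchy, a day type $j$, and a group $G\in\cH_{K_l}$. Let $S=G\setminus\bigcup_{a\geq j}A_{a,l}$. The ordered pairs of customers in $S$ that agree in some attribute $a\geq j$ have product measure at most $r\delta\mu(G)^2$. All other pairs have independent loads. Thus $\operatorname{Var}Y_t(S)\leq m^{2r}r\delta\mu(G)^2$, and
\begin{equation*}
\begin{aligned}
f_j(S)&\leq\mu(S)+\sum_t\E|Y_t(S)-\mu(S)|\\
&\leq\mu(S)+m^{r+1}\sqrt{r\delta}\,\mu(G).
\end{aligned}
\end{equation*}
Apply \eqref{eq:fj} to $G\setminus S$, use subadditivity, and sum over $G$. Proposition~\ref{prop:once} bounds $\mu(A_{a,l})$ for $a>l$, and we obtain
\begin{equation*}
F_j(\cH_{K_l})\leq1+(m-1)\sum_{a=j}^l\theta_a+\frac{mr}{\delta\Lambda}+m^{r+1}\sqrt{r\delta},
\end{equation*}
where the sum is empty if $j>l$. Given $\eta>0$, choose $\delta$ small and then $\Lambda$ large, so that the last two terms total at most $\eta$. Then choose $q\geq k_0$ so large that $\sum_a\theta_a\leq1+\eta$ for every hierarchy. Combining the day types gives
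\begin{equation}
F(\cH_{K_l})\leq1+\eta+\sum_{a\leq l}\theta_a(g_a-1).
\label{eq:trader}
\end{equation}
Apart from $\eta$, the right side is the wealth of a trader who sells shares $\theta_a$ at prices $g_a$ and the rest at price one.

\emph{Averaging over levels.} Define weights $\omega_l>0$ by $\sum_{l\geq a}\omega_l=1/(g_a-1)$ for $a=1,\ldots,r$, and put $\Gamma=g_1/(g_1-1)$. From \eqref{eq:trader} and $F(\cQ_l)\geq g_l$,
\begin{align}
\sum_l\omega_lF(\cH_{K_l})&\leq(1+\eta)\Gamma,\label{eq:avgH}\\
\sum_l\omega_lF(\cQ_l)&\geq\Gamma+\sum_{l=2}^r\frac{g_l-g_{l-1}}{g_l-1}.\label{eq:avgQ}
\end{align}
Let $c=c_r(m)$ and $\lambda=((m-1)/(c-1))^{1/r}$, so that $1-1/\lambda=c/r$ by \eqref{eq:cr}. If $g_l=1+(c-1)\lambda^l$ for $l\geq1$, each term of the last sum equals $c/r$, and
\begin{equation*}
(c-1)\Gamma=c-1+1/\lambda=(r-1)c/r.
\end{equation*}
The right side of \eqref{eq:avgQ} then equals $c\Gamma$. For sufficiently close rational $g_l$ and sufficiently small $\eta$, it still exceeds $c'(1+\eta)\Gamma$. Inequality \eqref{eq:avgH} holds for every hierarchy, and hence in expectation, which proves the claim.
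\end{IEEEproof}

Letting $r\to\infty$ shows that $c_\infty(m)$ in Proposition~\ref{prop:many} is also optimal.

\section{Complete Hierarchies and Minimum Group Sizes}
\label{sec:joint}

The procedure of Section~\ref{sec:upper} can produce very unequal groups, and its guarantee omits the smallest levels. Both limitations disappear to first order as $m$ grows. In this section, the levels are $1,\ldots,K$, with $K\leq N$, and
\begin{equation*}
s=\frac{\ln K}{\ln\ln K},\qquad\Phi=\varphi(s,m)=s\,(1-m^{-1/s}).
\end{equation*}
Limits are taken as $\min\{K,m\}\to\infty$, uniformly over instances. Thus $\Phi\to\infty$, with $\Phi\sim\ln m$ when $\ln m=o(s)$ and $\Phi\sim s$ when $s=o(\ln m)$.

\subsection{Balanced Hierarchies}

Call a hierarchy \emph{balanced} if every group at level $k$ has at least $\lfloor N/(2k)\rfloor$ customers, and if group sizes differ by at most one whenever $k$ is a power of two. We still compare it with the optima $F_k^*$, which have no size constraints.

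\begin{proposition}
\label{prop:balanced}
Every instance has a balanced hierarchy on $\{1,\ldots,K\}$ with ratio at most $(1+o(1))\Phi$.
\end{proposition}

\begin{IEEEproof}
Fix $\epsilon\in(0,1/4)$; implied constants may depend on it. Scale so that $f(\cN)=1$, and put $\rho=\Phi/(1-4\epsilon)$ and $\Lambda=\lfloor\rho/\ln\rho\rfloor$. Levels with $F_k^*\leq\rho$ have ratio at most $\rho$ in every hierarchy. If all levels are of this kind, we go to the last step with no cores. Otherwise, let $k_1$ be the first level with $F_k^*>\rho$. By \eqref{eq:range}, $k_1>\rho$.

\emph{Choosing the partitions.} Recursively put $K_j=\min\{K,\Lambda k_j\}$ and $g_j=F_{K_j}^*$, and let $k_{j+1}$ be the first level with $F_k^*>(1+\epsilon)g_j$. Stop at $j=n$ when there is no such level. Since $k_{j+1}>\Lambda k_j$ and $k_1>\Lambda$, we have $n\leq\ln K/\ln\Lambda$. By \eqref{eq:amgm},
\begin{equation}
\sum_{j=2}^n\Big(1-\frac{g_{j-1}}{g_j}\Big)
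\leq\varphi\Big(\frac{\ln K}{\ln\Lambda},m\Big)\leq(1+o(1))\Phi.
\label{eq:budget}
\end{equation}
To verify the last inequality, first suppose that $\ln m\leq s/\ln s$. Then $\Phi\sim\ln m$, which bounds $\varphi(x,m)$ for every $x$. Otherwise, $(1-o(1))s/\ln s\leq\Phi\leq s$, so $\ln K/\ln\Lambda\sim s$. The monotonicity of $\varphi(x,m)$ and $\varphi(x,m)/x$ then applies.

Each summand in \eqref{eq:budget} is at least $\epsilon/(1+\epsilon)$, so $n=O(\rho)=O(\ln K)$.

\emph{Choosing the cores.} Apply Proposition~\ref{prop:cores} to optimal $K_j$-partitions, with $p_1=\rho^{-1/2}$ and $p_j=(1-g_{j-1}/g_j)/\rho$ for $j\geq2$. By \eqref{eq:budget}, the remaining share eventually satisfies $p_0\geq2\epsilon$. Since $N\geq K$, the cores cover at most $(1-\epsilon)N$ customers. Moreover,
\begin{equation*}
M_j\leq\frac{\Lambda}{\epsilon}\sum_{a=1}^jp_ak_a+O(j\rho).
\end{equation*}
Order the cores $S_1,S_2,\ldots$ by decreasing surplus. We claim that, for every $j$, the first $\lfloor\epsilon k_j/4\rfloor$ have surplus at least $(1-1/\rho)g_j/\rho$.

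For $j\geq2$, geometric growth of the $k_a$ and $k_1>\rho$ give
\begin{equation*}
M_j/k_j=O\big(\rho^{-1/2}+\Lambda/\rho+j\Lambda^{1-j}\big)=o(1).
\end{equation*}
The claim follows because $g_a-1\geq(1-1/\rho)g_a$ and $\sum_{a=1}^jp_ag_a\geq g_j/\rho$. For $j=1$, we have $\Lambda p_1\to\infty$, so at most $2\Lambda p_1k_1/\epsilon$ cores have surplus at least $p_1g_1/2$. The first $\lfloor\epsilon k_1/4\rfloor\geq\epsilon k_1/8$ therefore have surplus at least $\epsilon^2g_1/(32\Lambda)$, which eventually exceeds $g_1/\rho$.

For $k\geq k_1$, take the last $j$ with $k_j\leq k$. Then $F_k^*\leq(1+\epsilon)g_j$, and $f\geq\sigma$ gives
\begin{equation}
\sum_{a\leq\epsilon k/4}f(S_a)\geq\frac{1-1/\rho}{(1+\epsilon)\rho}\,F_k^*.
\label{eq:prefix}
\end{equation}

\emph{Balancing.} We arrange the customers in positions $1,\ldots,N$. When $b$ is a power of two, the groups at level $b$ are the \emph{cells} of positions in $((u-1)N/b,uN/b]$, $u=1,\ldots,b$. Intermediate levels split these cells one at a time. Every arrangement gives a balanced hierarchy, and for $b\leq N$ a cell has at most $2N/b$ positions.

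Let $b_a$ be the least power of two that is at least $2a/\epsilon$, and ignore cores with $b_a>N$. In order of $a$, place $S_a$ in cells of level $b_a$ that contain no part of an earlier core. Fill each cell from left to right before starting another. At each power of two $b\geq b_a$, at most one cell meets $S_a$ without being contained in it. Hence, when $S_a$ is placed, the unavailable cells contain at most
\begin{equation*}
\sum_{a'<a}|S_{a'}|+\frac{2(a-1)N}{b_a}\leq(1-\epsilon)N-|S_a|+\epsilon N
\end{equation*}
positions, so there is enough room. Fill the remaining positions arbitrarily.

Given $k$, let $b>k/2$ be the largest power of two not exceeding $k$. Every $a\leq\epsilon k/4$ has $b_a\leq b$, so no cell of level $b$ meets two of these cores. By monotonicity and subadditivity, $F(\cH_k)\geq F(\cH_b)$ is at least the left side of \eqref{eq:prefix}. Since $\epsilon$ was arbitrary, the result follows.
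\end{IEEEproof}

\subsection{Tightness}

The loads in Proposition~\ref{prop:lower} require levels that are too widely spaced to match this bound. We retain the population and use different days.

\begin{proposition}
\label{prop:tight}
There are instances with binary loads and $K\leq N<2K$ on which every hierarchy on $\{1,\ldots,K\}$ has ratio at least $(1-o(1))\Phi$. This remains true if it is compared only with equal-size partitions.
\end{proposition}

\begin{IEEEproof}
Fix $\epsilon\in(0,1/4)$ and a rational $\lambda>1$. In the population of Section~\ref{sec:lower}, take
\begin{gather*}
r=\big\lfloor(1-2\epsilon)\min\{s,\ln m/\ln\lambda\}\big\rfloor,\\
\Lambda=\lceil r^{1+\epsilon}\rceil,\qquad\delta=r^{-3},\qquad
\nu=\lceil3\ln r/\ln\lambda\rceil,
\end{gather*}
and a prime $q$ between $r^{11}\Lambda^\nu$ and twice that number. Proposition~\ref{prop:once} gives $\sum_a\theta_a\leq1+1/r$. The number of customer types satisfies
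\begin{equation*}
\ln(q^2\Lambda^r)=(1+\epsilon+o(1))\,r\ln r\leq s\ln s\leq\ln K
\end{equation*}
eventually. Thus all levels $K_l$ are at most $K$, and replicating the types equally gives $K\leq N<2K$.

\emph{Loads.} There is one day of type $a$ for each map $h$ from the values of $X_a$ to $\mathcal T$. Customer $i$ has load one at $h(X_a(i))$ and zero elsewhere. For uniformly random $h$, put $Y_t(S)=\mu\{i\in S:h(X_a(i))=t\}$ and $f_a(S)=\E\max_tY_t(S)$. Then $f_a(S)\leq\mu(S)$, with equality if $X_a$ is constant on $S$. Set $f=\sum_a\lambda^af_a$, so that $F(\cQ_l)\geq\lambda^l$.

Suppose that each value of $X_a$ has measure at most $\beta$ in $S$, and let $\xi=\epsilon\ln m$, which is eventually at least one. Independence and the inequality $e^{\xi x}-1\leq xe^\xi$ on $[0,1]$ give
\begin{equation*}
\E e^{\xi Y_t(S)/\beta}\leq\exp\big(m^{\epsilon-1}\mu(S)/\beta\big).
\end{equation*}
Summing over $t$ and applying Jensen's inequality yields
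\begin{equation}
f_a(S)\leq\beta/\epsilon+m^{\epsilon-1}\mu(S).
\label{eq:bins}
\end{equation}

\emph{Value of a hierarchy.} Let $G\in\cH_{K_l}$. For $l-\nu\leq a\leq l$, apply \eqref{eq:bins} to $G\setminus A_{a,l}$ with $\beta=\delta\mu(G)$, and bound the rest of $G$ by its measure. For $a>l$, apply it to $G$ with $\beta=1/K_a$. Summing over groups gives
\begin{equation*}
\sum_Gf_a(G)\leq m^{\epsilon-1}+
\begin{cases}
1,&a<l-\nu,\\
\theta_a+\delta/\epsilon,&l-\nu\leq a\leq l,\\
\Lambda^{l-a}/\epsilon,&a>l.
\end{cases}
\end{equation*}
Once $\Lambda\geq2\lambda$, it follows that
\begin{equation*}
\begin{aligned}
\frac{F(\cH_{K_l})}{F(\cQ_l)}\leq{}&\sum_{a\leq l}\lambda^{a-l}\theta_a\\
&+r\lambda^{-\nu}+\frac{r\delta}{\epsilon}+\frac{2\lambda}{\epsilon\Lambda}+r\lambda^rm^{\epsilon-1}.
\end{aligned}
\end{equation*}
Every term on the second line is $o(1/r)$. For the last one, use $\lambda^r\leq m^{1-2\epsilon}$ and $r=O(\ln m)$. The first line sums over $l$ to at most $(1+1/r)/(1-1/\lambda)$. Some level therefore has ratio at least
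\begin{equation}
(1-2\epsilon-o(1))\Big(1-\frac1\lambda\Big)\min\Big\{s,\frac{\ln m}{\ln\lambda}\Big\}.
\label{eq:last}
\end{equation}

\emph{Choosing $\lambda$.} It suffices to consider sequences along which $(\ln m)/s$ tends to some $x\in[0,\infty]$. Divide \eqref{eq:last} by $\Phi$ and take the limit along such a sequence. Then let $\epsilon\to0$ and $\lambda\to e^x$, meaning $\lambda\downarrow1$ if $x=0$ and $\lambda\to\infty$ if $x=\infty$. For $x=0$, $0<x<\infty$, and $x=\infty$, respectively, $\Phi$ is asymptotic to $\ln m$, $s(1-e^{-x})$, and $s$. In each case, the resulting limit is one.
\end{IEEEproof}

Propositions~\ref{prop:balanced} and~\ref{prop:tight} show that the worst-case ratio is $(1+o(1))\Phi$. The same holds if the hierarchy, the comparison partitions, or both must respect minimum sizes $\lfloor\alpha N/k\rfloor$ with $\alpha\leq1/2$, constraints of the form examined in \cite{galvez}.

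\section{Conclusion}
\label{sec:conclusion}

At a fixed sampling resolution, nesting costs a bounded factor in weighted CF, however many levels are required. For large numbers of groups, that factor is exactly $c_r(m)$ with $r$ levels and $1+W((m-1)/e)$ with arbitrarily many. For a two-level design, such as feeders and transformers, half of the optimum can always be retained at both levels, and the best guaranteed fraction tends to $(1+1/\sqrt m)/2$ as the numbers of groups grow. The nesting procedure needs only separately fitted partitions and their fixed-peak scores, so it can follow any clustering method.

These are worst-case statements. The lower bounds use large synthetic instances with very many days, and losses on real panels may be much smaller. Two mathematical questions also remain for fixed $m$. We have not determined whether the error term in \eqref{eq:upper} can be removed, which would make $c_r(m)$ exact at the smallest levels as well. Nor have we found the exact constant when the hierarchy itself must have equal group sizes. Incorporating network connectivity would be a further step toward planning applications.

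\end{document}
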